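\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Trade-off Between Bitwidth and Column Operations\\ in Cholesky-based Least Squares Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cholesky-based least squares (LS) detector for a tall $M\times N$ matrix needs half the operations of QR decomposition, but its round-off error grows as the square of the condition number $\kappa$. We determine what it costs to lower this exponent. We consider all adaptive algorithms built from linear combinations and scalar products of columns, with independent Gaussian round-off in the scalar products, for $M\geqslant CN$ and target errors below $c/(MN^2)$. For random matrices with any prescribed singular value profile, the best residual error attainable with $s$ linear combinations is given by an explicit partition problem. This holds up to factors depending on the dimensions, on the number of scalar products and polynomially on $\log\kappa$. For the worst profile, the exponent of $\kappa$ drops exactly at the Tur\'an numbers. To leading order, it stays equal to $2$ until the cost reaches $3/2$ of that of the normal equations, and a solution error linear in $\kappa$ requires the full cost of QR. The factor $3/2$ is attained in ordinary floating point arithmetic: given an exactly factored small sketch, a block preconditioned Cholesky decomposition has residual error linear in $\kappa$ for every matrix that is not too close to rank deficiency.
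\end{abstract}

\section{Introduction}

A massive Multiple Input, Multiple Output (MIMO) receiver recomputes its linear detector whenever the channel changes. The hardware cost depends on the number of multiplications and on their bitwidth. For $M$ antennas and $N\ll M$ users, the normal equations with Cholesky decomposition take about $MN^2/2$ complex multiplications, while QR decomposition takes about $MN^2$. The round-off errors, however, are of order $u\kappa^2$ and $u\kappa$, where $u$ is the unit round-off and $\kappa$ is the condition number of the channel. Already for $\kappa=32$ the difference is five mantissa bits.

Osinsky, Bychkov, Trefilov, Lyashev and Ivanov \cite{source} estimated the first of these errors in order to predict the smallest sufficient bitwidth. Their estimate describes one algorithm. It leaves open whether another algorithm of nearly the same cost could work with much shorter words, and whether the factor two paid by QR is necessary. We answer both questions for algorithms that operate on whole columns of the channel matrix.

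\subsection{Problem definition}

Let $H\in\mathbb{C}^{M\times N}$, $N\geqslant2$, have full column rank. A detector is a matrix $W\approx H^+=(H^HH)^{-1}H^H$, possibly stored as a product of factors. It is computed once and applied to many received signals. For $Y=HX$ we measure its relative solution error and its relative residual error:
\[
 e_{\sol}=\max_{X\ne0}\frac{\|WY-X\|}{\|X\|},\qquad
 e_{\res}=\max_{X\ne0}\frac{\|HWY-Y\|}{\|Y\|}.
\]
Unmarked norms are Euclidean or spectral. The error studied in \cite{source} is $e_{\sol}$ with the maximum replaced by an average. For $W=(LL^H)^{-1}H^H$ we have $e_{\res}=\|L^{-1}H^HHL^{-H}-I\|$, the usual measure of quality of a triangular factor.

We count two \emph{vector operations}: the update of one column by another, and the scalar product of two columns. The normal equations use $N(N+1)/2$ scalar products and no updates. Gram--Schmidt adds $N(N-1)/2$ updates. We ask for the smallest error that is possible with $s$ updates.

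\subsection{Contribution}

Split the singular values into consecutive groups, and pay one update for each pair of values that lie in different groups. We prove that the best error is governed by the worst group of the best affordable partition. Theorem~\ref{th:lower} is the lower bound. It holds for random channels with Gaussian round-off, for $M\geqslant CN$ and errors below $c/(MN^2)$. Theorem~\ref{th:upper} is the upper bound, for every channel, given a sketch and sufficient precision. For the worst spectrum, the best error behaves as $u\kappa^\theta$ with the following exponents, up to logarithms and factors depending on the dimensions and the operation count.
\[
\begin{array}{l|ccccc}
\text{updates, from}&0&\lfloor N^2/4\rfloor&\lfloor N^2/3\rfloor&\approx(1-1/t)N^2/2,\ t<N&N(N-1)/2\\ \hline
\theta\text{ for }e_{\res}&2&1&2/3&2/t&0\\
\theta\text{ for }e_{\sol}&2&4/3&8/7&2^t/(2^t-1)&1
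\end{array}
\]
Here $N\geqslant4$, and the exponent is constant between the thresholds. To attain residual exponents below $1$, we perform the updates in higher precision. To attain the intermediate solution exponents, we use a second Gram matrix and assume that $u\kappa^3$ is small.

We also show that $N^2/2$ scalar products are necessary. In this model, therefore, the exponent $2$ cannot be lowered with fewer than about $3N^2/4$ vector operations. That number already gives a residual error linear in $\kappa$ with a single working precision. A solution error linear in $\kappa$ requires about $N^2$ vector operations, as in QR.

\section{Known results}

Below, $C$ and $c$ are large and small positive absolute constants, and $C_N$ depends only on $N$. We write $a\lesssim b$ for $a\leqslant Cb$. No higher-order terms are omitted.

In \cite{source} the channel is taken from the RANDSVD ensemble, which has fixed singular values and independent Haar singular vectors. The error of a scalar product is estimated there by $\sqrt Mu|a^Hb|+u\|a\|\|b\|$, and round-off errors are replaced by independent Gaussian variables. The resulting LS error estimate is at most of order $\sqrt Mu\kappa^2$. Our error model and our ensemble are adapted from that paper.

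The square can be removed by repeating Cholesky QR with a shift \cite{shifted} or by preconditioning with the triangular factor of a sketch \cite{balabanov,cqrrpt}. Recent analyses give a triangular factor with $e_{\res}$ of order $u\kappa$ \cite{qless} and LS solutions of QR quality \cite{garrison}. Mixed precision preconditioners are studied in \cite{liu}. Cholesky QR has also been applied panel by panel inside block Gram--Schmidt \cite{panels}. Each of these methods applies at least one full triangular or dense transformation to $H$, which takes at least $N(N-1)/2$ updates. Our algorithm combines the pivoted sketch of \cite{cqrrpt} with panels, and omits all updates inside the panels.

On the side of lower bounds, Gaussian elimination is optimal among methods based on row and column operations in exact arithmetic \cite{klyuev}. Miller \cite{miller} showed that a stability requirement can raise the complexity of matrix multiplication. We do not know of an earlier lower bound that links the cost of LS to the exponent of $\kappa$.

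We use the following three results. The first two are usually stated for real matrices, and their proofs carry over to complex ones.

\begin{theorem}[\cite{higham}, Chapter 3 and Theorems 8.5, 10.5, 10.7]\label{th:fp}
Let $Mu\leqslant c$, and assume no overflow or underflow. A scalar product of length $M$ has error $\lesssim Mu\|a\|\|b\|$. Substitution with an $N\times N$ triangular matrix $T$ is exact for some $T+\Delta T$ with $|\Delta T|\lesssim Nu|T|$. Cholesky decomposition of $A$ completes if the smallest eigenvalue of $A$, scaled to unit diagonal, exceeds $CN^2u$. Its backward error satisfies $|\Delta A_{ij}|\lesssim Nu\sqrt{A_{ii}A_{jj}}$.
\end{theorem}

\begin{theorem}[\cite{gu}]\label{th:rrqr}
Let $B$ have full column rank and at most $N$ columns. For each $k$, its columns can be permuted so that its triangular QR factor, with leading $k\times k$ block $R_{11}$, satisfies
\[
 \sigma_{\min}(R_{11})\geqslant\frac{\sigma_k(B)}{2N},\qquad
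 \sigma_{k+j}(B)\leqslant\sigma_j(R_{22})\leqslant2N\sigma_{k+j}(B),\qquad
 |(R_{11}^{-1}R_{12})_{ij}|\leqslant2.
\]
\end{theorem}

\begin{theorem}[\cite{pollack}]\label{th:signs}
A family of $m$ real polynomials of degree at most $d$ in $k$ variables, $m\geqslant k\geqslant2$, has at most $(Cdm/k)^k$ sign patterns in $\{-,0,+\}^m$.
\end{theorem}

\section{Assumptions and the lower bound}

\begin{definition}\label{def:alg}
A column algorithm keeps a list of vectors in $\mathbb{C}^M$, initially the columns of $H$. It has two operations on vectors $a,b$ of the list.
\begin{enumerate}
\item An update appends $\alpha a+\beta b$ to the list, without error.
\item A scalar product returns $a^Hb+u\|a\|\|b\|\xi$, where $\xi$ is a new independent standard complex Gaussian variable.
\end{enumerate}
The algorithm may be adaptive and randomized. All computations with scalars are exact and free. It also receives, exactly and for free, one sketch $\Theta H$, where $\Theta$ has at most $M/2$ rows and is chosen independently of $H$. Its output is a matrix $F\in\mathbb{C}^{N\times N}$, which defines $W=FH^H$.
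\end{definition}

Thus we keep only the second term of the scalar product error of \cite{source}, and no other round-off. The normal equations, Gram--Schmidt, and repeated or sketch-preconditioned Cholesky QR all consist of such operations. Column scalings can be absorbed in the coefficients.

Fix $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$ with $\sigma_1\geqslant\dots\geqslant\sigma_N>0$, and put $\kappa=\sigma_1/\sigma_N$. We use the correlated Rayleigh channel
\begin{equation}\label{eq:channel}
 H=Z\Sigma V,
\end{equation}
where $V$ is Haar unitary and $Z\in\mathbb{C}^{M\times N}$ is independent of $V$, with independent $\mathcal{CN}(0,1/M)$ entries. Conditionally on its singular values, $H$ is a RANDSVD matrix. For $M\geqslant CN$, these values are within a factor $2$ of the $\sigma_i$ with high probability.

\begin{definition}\label{def:K}
For a nonempty $\cI\subset\{1,\dots,N\}$, let $\overline\sigma_{\cI}$ and $\underline\sigma_{\cI}$ be the largest and smallest $\sigma_i$ with $i\in\cI$. Depending on the error under study, $\rho$ denotes
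\[
 \rho_{\res}(\cI)=\overline\sigma_{\cI}^2/\underline\sigma_{\cI}^2
 \qquad\text{or}\qquad
 \rho_{\sol}(\cI)=\sigma_1\overline\sigma_{\cI}/\underline\sigma_{\cI}^2.
\]
A partition of $\{1,\dots,N\}$ into consecutive groups $\cI_1,\dots,\cI_t$ has cost $\sum_{p<r}|\cI_p||\cI_r|$. We define $\cK_s$ as the minimum of $\max_p\rho(\cI_p)$ over partitions of cost at most $s$. We define $\cK_s^*$ as the minimum of $\max_i\rho(\mathcal N_i)$ over graphs on $\{1,\dots,N\}$ with at most $s$ missing edges, where $\mathcal N_i$ consists of $i$ and its neighbors.
\end{definition}

For both errors $\cK_0=\kappa^2$. Moreover, $\cK_{2s}\leqslant\cK_s^*\leqslant\cK_s$. The right inequality holds because a partition defines a union of cliques. For the left one, some $\mathcal N_i$ has at least $N-2s/N$ elements. Make the interval spanned by it one group, and all other indices singletons.

\begin{theorem}\label{th:lower}
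Let $M\geqslant CN$, $0<u\leqslant1$, $0\leqslant s\leqslant\binom N2$, $q\geqslant1$ and $\lambda=\log_2(4\kappa)$. Let $e$ be either error, and make one of the choices
\begin{enumerate}
\item[(i)] $\cK=\cK_s$ and $\Lambda=\lambda^{C_N}$;
\item[(ii)] $\cK=\cK^*_{(1+\gamma)s}$ and $\Lambda=(N\lambda)^{C/\gamma}$, where $0<\gamma\leqslant1$.
\end{enumerate}
On the channel \eqref{eq:channel}, every column algorithm with at most $s$ updates and $q$ scalar products satisfies
\begin{equation}\label{eq:lower}
 e\geqslant\min\left\{\frac{u\cK}{q\Lambda},\ \frac{c}{MN^2}\right\}
\end{equation}
with probability at least $0.9$. If $q<N^2/2$, then $e\geqslant c/(MN^2)$ with probability at least $0.9$, for any number of updates. Both claims hold even if the algorithm knows $\Sigma$ and $V$.
\end{theorem}

Choice (i) counts the updates exactly. Choice (ii) has only a polynomial loss in $N$, and Section~\ref{sec:bits} shows that $\cK_s^*=\cK_s$ in the main examples. Some cap in \eqref{eq:lower} is unavoidable, because the free sketch alone gives a residual error of order $\sqrt{N/M}$. We prove the theorem in Sections~\ref{sec:band}--\ref{sec:effect}, after giving the matching algorithm.

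\section{Block preconditioned Cholesky decomposition}

In this section $H$ is any floating point matrix of full column rank, and $\sigma_i$ are its own singular values. Let $B$ be a sketch with
\begin{equation}\label{eq:sketch}
 \bigl|\|Hx\|^2-\|Bx\|^2\bigr|\leqslant\varepsilon\|Bx\|^2\quad\text{for all }x,\qquad\varepsilon\leqslant1/2.
\end{equation}
Fix a partition into $t$ groups, and let $\rho_{\res}$ and $\rho_{\sol}$ denote the maxima over its groups. Using the singular values of $B$ changes these numbers only by constant factors, so the partition can be chosen from $B$.

\begin{algorithm}[h]
\caption{Block preconditioned Cholesky detector}\label{alg}
\begin{algorithmic}[1]
\State Apply Theorem~\ref{th:rrqr} to $B$ with $k=|\cI_1|$, then to the trailing block with $k=|\cI_2|$, and so on. Permute the columns of $H$ accordingly. From the triangular factor $R$, form $D=\diag(R_{11},\dots,R_{tt})$ and $T=D^{-1}R$.
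\State Solve $\hat HT=H$ by substitution.
\State Form $\hat H^H\hat H$ and compute its Cholesky factor $\tilde L$.
\State Store $W=T^{-1}(\tilde L\tilde L^H)^{-1}\hat H^H$ in factored form.
\end{algorithmic}
\end{algorithm}

The diagonal blocks of $T$ are identity matrices. Hence the number of updates in line 2 equals the cost of the partition. Line 3 takes $N(N+1)/2$ scalar products.

\begin{theorem}\label{th:upper}
Let line 1 be exact. Let line 2, including the rounding of $T$, use unit round-off $u_0\leqslant u$, and let line 3 use unit round-off $u$, without overflow or underflow. Put $\mu=(3N)^{2t}$ if $t<N$ and $\mu=1$ if $t=N$, and put
\[
 \zeta=N^3u_0\kappa,\qquad \delta=MN\mu u\rho_{\res}+\zeta.
\]
If $\delta\leqslant c$, then the decomposition completes, and
\begin{equation}\label{eq:upper}
 e_{\res}\lesssim\delta,\qquad
 e_{\sol}\lesssim MN^2\mu u\left(\rho_{\sol}+(\varepsilon+\zeta)\kappa\sqrt{\rho_{\res}}\right).
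\end{equation}
The triangular matrix $L=T^H\tilde L$ also satisfies $\|L^{-1}H^HHL^{-H}-I\|\lesssim\delta$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:rrqr} and \eqref{eq:sketch} give $\|R_{pp}\|\lesssim(2N)^{t-1}\overline\sigma_{\cI_p}$ and $\|R_{pp}^{-1}\|\lesssim2N/\underline\sigma_{\cI_p}$. The entries of $T$ are at most $2$ in modulus and $(T-I)^t=0$. Therefore $\|T\|_F\leqslant2N$ and $\|T^{-1}\|\leqslant(3N)^{t-1}$. Let $\Omega=\diag(\|R_{11}\|I,\dots,\|R_{tt}\|I)$ and $\Psi=D^{-H}\Omega$. Since $R^{-1}\Psi=T^{-1}D^{-1}D^{-H}\Omega$,
\begin{equation}\label{eq:Psi}
 \|\Psi\|^2\lesssim\mu\rho_{\res},\qquad \sigma_1\|R^{-1}\Psi\|\lesssim\mu\rho_{\sol}.
\end{equation}
For $t=N$ the matrix $\Psi$ is unitary and $\rho_{\sol}=\kappa$, so \eqref{eq:Psi} holds with $\mu=1$.

By Theorem~\ref{th:fp}, $\hat HT=H+E$ with $\|E\|\lesssim N^3u_0\|\hat H\|$. From $\hat H=(H+E)R^{-1}D$ we get $\|\hat H\|\lesssim\sigma_1+\zeta\|\hat H\|$. Hence $\|\hat H\|\lesssim\sigma_1$ and $\|E\|\lesssim\zeta\sigma_N$. Put $Q=(H+E)R^{-1}$ and $P=Q^HQ$. Then
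\[
 \hat H=QD,\qquad \|P-I\|\leqslant\varepsilon+C\zeta\leqslant0.6.
\]
The columns of $\hat H$ in group $p$ have norm at most $2\|R_{pp}\|$. The smallest eigenvalue of $\Omega^{-1}\hat H^H\hat H\Omega^{-1}=\Psi^{-1}P\Psi^{-H}$ is at least $0.4\|\Psi\|^{-2}$. This exceeds $CMNu$ because $\delta\leqslant c$. By Theorem~\ref{th:fp}, line 3 completes, and
\[
 \tilde L\tilde L^H=\hat H^H\hat H+\Omega\Delta\Omega=D^H\tilde PD,\qquad
 \tilde P=P+\Psi\Delta\Psi^H,\qquad\|\Delta\|\lesssim MNu.
\]
Thus $\|\tilde P^{-1}\|\lesssim1$ and $W=R^{-1}\tilde P^{-1}Q^H$. Substituting $H=QR-E$ gives
\begin{equation}\label{eq:WH}
 WH-I=-R^{-1}\tilde P^{-1}\left(\Psi\Delta\Psi^HR+Q^HE\right).
\end{equation}
It follows that $e_{\res}\lesssim\|R(WH-I)R^{-1}\|\lesssim\delta$. The claim about $L$ follows from $LL^H=R^H\tilde PR$ and $\|\tilde P-R^{-H}H^HHR^{-1}\|\lesssim\delta$.

For the solution error, $\Psi^HR=\Omega T$ has norm $\lesssim N\sigma_1$. The identity $\tilde P^{-1}\Psi=P^{-1}\Psi(I+\Delta\Psi^HP^{-1}\Psi)^{-1}$ gives
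\[
 \|R^{-1}\tilde P^{-1}\Psi\|\lesssim\|R^{-1}P^{-1}\Psi\|\lesssim\|R^{-1}\Psi\|+(\varepsilon+\zeta)\|\Psi\|/\sigma_N.
\]
Insert this in \eqref{eq:WH} and use \eqref{eq:Psi}. The term with $E$ contributes $\lesssim\zeta\leqslant MN^2u\rho_{\sol}$, since $\rho_{\sol}\geqslant\kappa$.
\end{proof}

\begin{remark}\label{rem:match}
The proof also applies in the model of Definition~\ref{def:alg}, with $u_0=0$. On the channel \eqref{eq:channel}, a rescaled set of $O(N)$ rows satisfies \eqref{eq:sketch} with high probability, and with high probability all $|\xi|\leqslant M$. So the residual error $u\cK_s$ is attained up to a factor depending on the dimensions. The same is true of the solution error if $MN^2u\kappa^3\leqslant c$. For this, take as $B$ the upper Cholesky factor of the computed $H^HH$. It costs $N(N+1)/2$ more scalar products and no updates. It gives $\varepsilon\lesssim MNu\kappa^2$, so the last term in the bracket of \eqref{eq:upper} is $\lesssim\kappa\leqslant\rho_{\sol}$.
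\end{remark}

\begin{remark}
For an arbitrary $H$, a subsampled randomized Hadamard transform gives \eqref{eq:sketch} with high probability, using $O((N+\log M)\log N)$ rows and $O(MN\log M)$ operations \cite{tropp}. Sketching and line 1 then cost $o(MN^2)$ when $N\gg\log M$ and $M\gg N\log^2N$.
\end{remark}

\section{Banded unitary matrices}\label{sec:band}

We will see that the eigenvectors of a good preconditioner form an almost banded matrix in the basis of right singular vectors of $H$. Here we show that such matrices are rare. Fix $\cK$ and call a set $\cI$ \emph{admissible} if $\rho(\cI)<\cK$. Every nonempty subset of $[\min\cI,\max\cI]$ is then admissible too.

\begin{definition}
A band is a sequence of integer intervals $J_1,\dots,J_N\subset[1,N]$ with $k\in J_k$ and nondecreasing endpoints. It is admissible if all $J_k$ are. A unitary matrix $O$ is $\eta$-banded if
\[
 \|O_{1:i,\,k:N}\|\leqslant\eta\ \text{ whenever } i<\min J_k,\qquad
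 \|O_{i:N,\,1:k}\|\leqslant\eta\ \text{ whenever } i>\max J_k.
\]
\end{definition}

Let $\mathcal U_k$ be the span of the first $k$ columns of $O$. Being $\eta$-banded depends only on the flag $\mathcal U_1\subset\dots\subset\mathcal U_N$. We start with a combinatorial fact.

\begin{proposition}\label{prop:inv}
Let $\pi(1),\dots,\pi(r)$ be distinct integers with $\pi(k)\in J_k$, where the $J_k$ are admissible intervals with nondecreasing endpoints. Then the sorted values can be split into consecutive admissible groups such that the number of pairs inside groups is at least the number of inversions of $\pi$.
\end{proposition}

\begin{proof}
We use induction on $r$, the empty case being trivial. Let the smallest value be $\pi(j)$. Put $\mathcal C=\{\pi(1),\dots,\pi(j)\}$ and $m=\max\mathcal C=\pi(k)$. Let $\mathcal S$ be the set of all values not exceeding $m$. Since $\min J_k\leqslant\min J_j\leqslant\pi(j)$, we have $\mathcal S\subset J_k$. So $\mathcal S$ is admissible.

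Split the values $\pi(j+1),\dots,\pi(r)$ into groups by induction. Mark all pairs inside these groups, and all inversions that involve $\mathcal C$. There are at least as many marked pairs as inversions. In an inversion that involves $\mathcal C$, the larger value belongs to $\mathcal C$, so both values lie in $\mathcal S$. If no group has values on both sides of $m$, then $\mathcal S$ and the groups above $m$ contain all marked pairs, and we are done.

Otherwise exactly one group has the form $\mathcal B\cup\mathcal R$, with $\mathcal B$ below $m$ and $\mathcal R$ above $m$. Let $\mathcal S_1$ consist of the values below $\min\mathcal B$, and let $\mathcal S_2=\mathcal S\setminus\mathcal S_1$. No marked pair joins $\mathcal S_1$ to $\mathcal B\cup\mathcal R$, or $\mathcal S_2\setminus\mathcal B$ to $\mathcal R$. Consider the partition into $\mathcal S_1$, $\mathcal S_2$, $\mathcal R$ and the higher groups. It separates at most
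\[
 |\mathcal S_1||\mathcal S_2\setminus\mathcal B|+|\mathcal B||\mathcal R|\leqslant|\mathcal S_2|\max(|\mathcal S_1|,|\mathcal R|)
\]
marked pairs. Merging $\mathcal S_2$ with the larger of $\mathcal S_1$ and $\mathcal R$ gains this many pairs. Both merges are admissible: $\mathcal S_1\cup\mathcal S_2=\mathcal S$, and $\mathcal S_2\cup\mathcal R$ has the same extremes as $\mathcal B\cup\mathcal R$.
\end{proof}

\begin{corollary}\label{cor:dim}
Suppose that every partition into admissible groups costs more than $s$. For an admissible band, the $0$-banded unitary matrices form a set of real dimension less than $N^2-2s$.
\end{corollary}

\begin{proof}
Let $\mathcal E_i$ be the span of the first $i$ coordinate vectors. By the Bruhat decomposition \cite[Section 10.2]{fulton}, each $O$ has a unique permutation $\pi$ with $\dim(\mathcal U_k\cap\mathcal E_i)=\#\{l\leqslant k:\pi(l)\leqslant i\}$. The unitary matrices with a given $\pi$ form a set of real dimension $N+2\operatorname{inv}(\pi)$. If $O$ is $0$-banded, then $\mathcal U_k\subset\mathcal E_{\max J_k}$ and $\mathcal E_{\min J_k-1}\subset\mathcal U_{k-1}$. Hence $\pi(k)\in J_k$. Proposition~\ref{prop:inv} gives $\operatorname{inv}(\pi)<\binom N2-s$.
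\end{proof}

For choice (ii) we need an estimate with explicit constants.

\begin{proposition}\label{prop:ball}
Let $f$ be the number of pairs $\{k,l\}$ with $k\notin J_l$ or $l\notin J_k$. For $0<\eta\leqslant1$, a Haar unitary matrix is $\eta$-banded with probability at most $(N\eta^2)^f$.
\end{proposition}

\begin{proof}
We use induction on $N$. The sets $\{l:1\notin J_l\}$ and $\{l:l\notin J_1\}$ are final segments of $[1,N]$, so one contains the other. Passing to $O^H$ and the transposed band if necessary, assume that the first is the larger. Its size $f_1$ is then the number of counted pairs that contain $1$. The last $f_1$ entries of the first row must have norm at most $\eta$. For $f_1>0$ their squared norm has the $\mathrm{Beta}(f_1,N-f_1)$ law. So this event has probability at most $\binom{N-1}{f_1}\eta^{2f_1}\leqslant(N\eta^2)^{f_1}$.

Almost surely, the spaces $\mathcal U_k'=\mathcal U_k\cap e_1^\perp$, $2\leqslant k\leqslant N$, form a complete flag in $e_1^\perp$. By invariance under unitary maps that fix $e_1$, this flag is uniformly distributed and independent of the first row. It remains to check that, if $O$ is $\eta$-banded, the new flag is $\eta$-banded for the intervals $J_k\setminus\{1\}$, $k\geqslant2$.

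The lower left conditions are inherited because $\mathcal U_k'\subset\mathcal U_k$. For the upper right ones, let $2\leqslant i<\min J_k$. The orthogonal complement of $\mathcal U_{k-1}'$ in $e_1^\perp$ consists of the vectors $z_{2:N}$ with $z\in\mathcal U_{k-1}^\perp$. For these vectors,
\[
 \|z_{2:i}\|^2\leqslant\eta^2\|z\|^2-|z_1|^2\leqslant\eta^2\|z_{2:N}\|^2.\qedhere
\]
\end{proof}

\section{Limits of preconditioning with $s$ updates}

The next statement involves no round-off. It says that, however the coefficients of $s$ updates are chosen, some vector in the range of $H$ is almost orthogonal to the whole list.

\begin{proposition}\label{prop:weak}
Let $H\sim\mathrm{RANDSVD}(\Sigma)$ and $s\leqslant\binom N2$, and let $K=\cK/\Lambda$ with choice (i) or (ii). With probability at least $0.99$, the following holds simultaneously for all lists of nonzero vectors $a_j$ obtainable from the columns of $H$ by at most $s$ updates. There is $x\neq0$ with
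\begin{equation}\label{eq:weak}
 \sum_j\frac{|a_j^HHx|^2}{\|a_j\|^2}\leqslant
 \begin{cases}\|Hx\|^2/K,&\rho=\rho_{\res},\\ \|H\|^2\|x\|^2/K^2,&\rho=\rho_{\sol}.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Write $H=U\Sigma V$, and call $V$ \emph{bad} if \eqref{eq:weak} fails for some list. We take $\Lambda=5N^2\eta^{-4}$, with a small $\eta$ chosen below. Increasing $\Lambda$ afterwards only weakens the claim.

\emph{Step 1: a family of preconditioners.} Discard zero vectors and pad the list to length $n=N+s\leqslant N^2$. Write $a_j=H\ell_j$. Since \eqref{eq:weak} ignores scaling, we may assume that each update has the form $\ell_k=\ell_i+\beta_k\ell_j$. There are at most $n^{2s}$ choices of the indices. For each choice, the $\ell_j$ are polynomials of degree at most $s$ in $\beta\in\mathbb{C}^s$. We consider only those $\beta$ for which no $\ell_j$ vanishes.

Round $\|a_j\|/\|\ell_j\|\in[\sigma_N,\sigma_1]$ down to a number $\omega_j$ of the form $2^k\sigma_N$. The indices and the weights $\omega_j$ form the \emph{type} of the list. There are at most $n^{2s}\lambda^n$ types. For each type define a positive definite matrix $G=G(\beta)$ by
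\[
 G^{-1}=\frac1{4n}\sum_{j=1}^n\frac{\ell_j\ell_j^H}{\omega_j^2\|\ell_j\|^2}.
\]
Put $g_j=\Sigma V\ell_j/\|\Sigma V\ell_j\|$. Put $b_i=\sqrt K\sigma_i$ in the residual case and $b_i=K\sigma_i^2/\sigma_1$ in the solution case. Failure of \eqref{eq:weak} implies $\sum_jg_jg_j^H\succeq\diag(\sigma_i^2/b_i^2)$. The matrix $\Sigma VG^{-1}V^H\Sigma$ is a combination of the $g_jg_j^H$ with coefficients in $[1/(4n),1/n]$. Hence, for some type and some $\beta$, a bad $V$ satisfies
\begin{equation}\label{eq:sandwich}
 \Sigma^2\preceq VGV^H\preceq4n\diag(b_1^2,\dots,b_N^2).
\end{equation}

\emph{Step 2: the band.} Let $\nu_1\geqslant\dots\geqslant\nu_N$ be the eigenvalues of $G$, and $U_G$ a corresponding unitary matrix of eigenvectors. Put
\[
 \tau_i^-=\eta^2\sigma_i^2,\qquad \tau_i^+=4n\eta^{-2}b_i^2,\qquad
 J_k=\{i:\tau_i^-\leqslant\nu_k\leqslant\tau_i^+\}.
\]
By \eqref{eq:sandwich} and monotonicity of eigenvalues, $k\in J_k$, so the $J_k$ form a band. Also $\max_{J_k}\sigma_i^2\leqslant4n\eta^{-4}\min_{J_k}b_i^2$. In both cases this gives $\rho(J_k)\leqslant4n\eta^{-4}K<\cK$, so the band is admissible. With $v_i=V^He_i$, inequality \eqref{eq:sandwich} gives, for unit vectors $x$,
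\begin{equation}\label{eq:tails}
 \tau_i^-x^HG^{-1}x\leqslant\eta^2\ \text{ if }x\in\operatorname{span}(v_1,\dots,v_i),\qquad
 x^HGx\leqslant\eta^2\tau_i^+\ \text{ if }x\in\operatorname{span}(v_i,\dots,v_N).
\end{equation}
In the first case, the component of $x$ on eigenvalues below $\tau_i^-$ has norm at most $\eta$. In the second case, the same holds for eigenvalues above $\tau_i^+$. Thus $VU_G$ is $\eta$-banded.

\emph{Step 3: choice (i).} Select $U_G$ as a semialgebraic function of $G$ \cite[Chapter 6]{dries}. Fix a type and an admissible band, and let $\mathcal X$ be the set of $0$-banded unitary matrices. By the definition of $\cK_s$ and Corollary~\ref{cor:dim}, the semialgebraic set
\[
 \mathcal Y=\{OU_{G(\beta)}^H:\ O\in\mathcal X,\ \beta\in\mathbb{C}^s\}
\]
has dimension at most $\dim\mathcal X+2s\leqslant N^2-1$. The number and degrees of the polynomials describing $\mathcal Y$ are bounded in terms of $N$, since the weights enter only as coefficients. Such a bounded set is covered by $C_Nr^{1-N^2}$ balls of any radius $r\leqslant1$ \cite[Chapter 5]{yomdin}. So its $r$-neighborhood has Haar measure at most $C_Nr$.

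By the \L ojasiewicz inequality \cite[Section 2.6]{bcr}, an $\eta$-banded matrix lies within $C_N\eta^{1/C_N}$ of $\mathcal X$. A bad $V$ therefore lies within this distance of one of the sets $\mathcal Y$. Summing over types and bands,
\[
 \mathbb P(V\text{ is bad})\leqslant C_N\lambda^n\eta^{1/C_N}.
\]
As $\lambda\geqslant2$, this is at most $0.01$ when $1/\eta$ is a large enough power of $\lambda$, with an exponent depending only on $N$.

\emph{Step 4: choice (ii).} Fix a type. Consider the $2N$ matrices $\Phi_\tau(\beta)=(I+\tau G^{-1})^{-1}$ with $\tau\in\{\tau_i^\pm\}$. The real and imaginary parts of their entries are $4N^3$ rational functions of $2s$ real variables. They take values in $[-1,1]$, and by Cramer's rule they can be written with positive denominators and degrees at most $2snN$. Compare each of them with every multiple of $\eta/(2N)$ in $[-1,1]$. This gives at most $20N^4/\eta$ polynomials. By Theorem~\ref{th:signs}, their signs divide the parameters into at most $(CN^7/\eta)^{2s}$ classes; for $s=0$ there is one class. Within a class, $\|\Phi_\tau(\beta)-\Phi_\tau(\beta')\|\leqslant\eta$ for all these $\tau$.

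In each class where \eqref{eq:sandwich} holds for some unitary matrix, fix one parameter $\beta'$ for which it does. By Step 2, $G'=G(\beta')$ defines an admissible band. Suppose that $V$ satisfies \eqref{eq:sandwich} with any $\beta$ of this class. We have $\Phi_\tau^2\preceq G/\tau$ and $(I-\Phi_\tau)^2\preceq\tau G^{-1}$. In the two cases of \eqref{eq:tails} this gives, respectively,
\[
 \|(I-\Phi_{\tau_i^-}(\beta'))x\|\leqslant2\eta,\qquad \|\Phi_{\tau_i^+}(\beta')x\|\leqslant2\eta.
\]
The first matrix is at least $1/2$ on the eigenvectors of $G'$ with eigenvalue below $\tau_i^-$. The second is at least $1/2$ on those with eigenvalue above $\tau_i^+$. Hence $VU_{G'}$ is $4\eta$-banded, for a matrix $U_{G'}$ and a band that do not depend on $V$.

Let $d$ be the least number of missing edges in a graph with all $\mathcal N_i$ admissible. Joining $k$ and $l$ when $k\in J_l$ and $l\in J_k$ gives such a graph for every admissible band. So if no such graph exists, no $V$ is bad. Otherwise Proposition~\ref{prop:ball} applies with $f\geqslant d$. By the choice of $\cK$ we have $d>(1+\gamma)s$, and thus $2(d-s)\geqslant\gamma d$. Since $d>0$, the full index set is not admissible, and every vertex misses an edge. Hence $d\geqslant N/2$ and $n\leqslant3d$. For $16N\eta^2\leqslant1$ we obtain
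\[
 \mathbb P(V\text{ is bad})\leqslant n^{2s}\lambda^n(CN^7/\eta)^{2s}(16N\eta^2)^d\leqslant\left(CN^{19}\lambda^3\eta^\gamma\right)^d.
\]
This is at most $0.01$ for $\eta=(N\lambda)^{-C/\gamma}$.
\end{proof}

\section{Effect of round-off error on any column algorithm}\label{sec:effect}

We return to the channel \eqref{eq:channel}. We will perturb $H^HH$ along the direction found above. The computed scalar products hardly react to this perturbation, but the exact detector does.

Condition on $V$, on $\Theta$ and on the random choices of the algorithm. The scalar products and both errors depend on $H$ only through $H^HH$. By unitary invariance of $Z$, we may therefore assume that the sketch is determined by the first $\lfloor M/2\rfloor$ rows of $Z$. Condition on these rows as well. Then $S=Z^HZ=S_0+S_1$, where $S_0\succeq0$ is fixed and $S_1$ has the Wishart density proportional to
\[
 (\det S_1)^{\lceil M/2\rceil-N}\exp(-M\operatorname{tr}S_1).
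\]
For a nonzero vector $H\ell$ of the list, put $g=\Sigma V\ell/\|\Sigma V\ell\|$. We may assume that exactly $q$ scalar products of nonzero vectors are taken. After division by known factors, their results are
\[
 y_r=g^HSg'+u\sqrt{(g^HSg)(g'^HSg')}\,\xi_r,\qquad r=1,\dots,q,
\]
where the unit vectors $g,g'$ are determined by $y_1,\dots,y_{r-1}$. The output $F$ is determined by $y=(y_1,\dots,y_q)$. Call a run \emph{typical} if
\[
 I/4\preceq S_1\preceq S\preceq2I,\qquad \sum_r|\xi_r|^2\leqslant100q.
\]
For $M\geqslant CN$, the standard bounds on singular values of Gaussian matrices and Markov's inequality show that a run is typical with unconditional probability at least $0.98$.

Let $\|A\|_*=\|A\|$ in the residual case and $\|A\|_*=\|\Sigma^{-1}A\Sigma\|$ in the solution case. Both norms are submultiplicative. For a Hermitian $\Delta$, the matrix $S^{-1}\Delta$ is similar to $S^{-1/2}\Delta S^{-1/2}$. Comparing with the spectral radius gives, on a typical run,
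\begin{equation}\label{eq:radius}
 \|S^{-1}\Delta\|_*\geqslant\|\Delta\|/2.
\end{equation}

\begin{proposition}\label{prop:shift}
There is an absolute constant $c_0>0$ with the following property. Let $\Delta$ be a Hermitian matrix determined by $y$ and the conditioned data. Suppose that, for each of the $q$ scalar products,
\begin{equation}\label{eq:invisible}
 \|\Delta\|\leqslant\frac{c_0}{MN},\qquad |g^H\Delta g'|\leqslant\frac{c_0u}{q},\qquad
 |g^H\Delta g|,\ |g'^H\Delta g'|\leqslant\frac{c_0}{q}.
\end{equation}
Let $k\geqslant1$ be an integer and $0<\delta\leqslant1/6$. Then the event $\mathcal A$ that the run is typical, $e\leqslant\delta$ and $\|S^{-1}\Delta\|_*>12k\delta$ has probability at most $2/k$.
\end{proposition}

\begin{proof}
Let $p(S_1,y)$ be the joint density. Take a typical point and replace $S_1$ by $S_1+h\Delta$ with $0\leqslant h\leqslant1$, keeping $y$ fixed. All vectors $g,g'$ stay the same. The logarithm of the Wishart density changes by $O(MN\|\Delta\|)=O(c_0)$. The conditional mean of $y_r$ moves by $O(c_0/q)$ standard deviations, and its variance changes by a factor $1+O(c_0/q)$. So the logarithm of its density changes by $O(c_0/q)(1+|\xi_r|^2)$. The total change is $O(c_0)$, and for small $c_0$,
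\begin{equation}\label{eq:density}
 p(S_1+h\Delta,y)\geqslant p(S_1,y)/2.
\end{equation}

Put $\tilde F=\Sigma VFV^H\Sigma$. Then $e_{\sol}=\|\Sigma^{-1}(\tilde FS-I)\Sigma\|$ and $e_{\res}=\|S^{1/2}(\tilde FS-I)S^{-1/2}\|$. In both cases $\|\tilde FS-I\|_*\leqslant3\delta$ on $\mathcal A$. If $(S_1,y)$ and $(S_1+h\Delta,y)$ both belong to $\mathcal A$, then
\[
 \|hS^{-1}\Delta\|_*=\bigl\|(\tilde FS)^{-1}\bigl(\tilde F(S+h\Delta)-\tilde FS\bigr)\bigr\|_*\leqslant\frac{6\delta}{1-3\delta}\leqslant12\delta,
\]
so $|h|<1/k$. The images of $\mathcal A$ under the maps $(S_1,y)\mapsto(S_1+j\Delta/k,y)$, $j=1,\dots,k$, are therefore disjoint. For fixed $y$ these maps are translations, so they preserve Lebesgue measure. By \eqref{eq:density}, each image has conditional probability at least half that of $\mathcal A$. The claim follows by averaging over the conditioned data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
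Apply Proposition~\ref{prop:weak} to $H$, conditionally on its singular values only. On a typical run these values are within a factor $2$ of the $\sigma_i$. This changes $\cK$ by at most a constant factor, and $\lambda$ to at most $\lambda+2\leqslant\lambda^2$. We absorb both changes in $\Lambda$. Thus, with probability at least $0.97$, the run is typical and its list satisfies \eqref{eq:weak} with $K=\cK/\Lambda$.

The matrix $\Gamma=\sum_jg_jg_j^H$, summed over the list, is positive definite and determined by $y$ and the conditioned data. For the vector $x$ in \eqref{eq:weak}, put $w=S\Sigma Vx$. Then
\begin{equation}\label{eq:w}
 \sum_j\frac{|a_j^HHx|^2}{\|a_j\|^2}=\sum_j\frac{|g_j^Hw|^2}{g_j^HSg_j}\geqslant\frac{w^H\Gamma w}{2},\qquad
 \|Hx\|^2\leqslant4\|w\|^2,\qquad \|x\|=\|\Sigma^{-1}S^{-1}w\|.
\end{equation}

\emph{Residual error.} Let $\nu$ be the smallest eigenvalue of $\Gamma$, and $z$ a corresponding unit eigenvector. Since $|g_j^Hz|^2\leqslant\nu$, the matrix
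\[
 \Delta=c_0\min\{u/(q\nu),\,1/(MN)\}\,zz^H
\]
satisfies \eqref{eq:invisible}. By \eqref{eq:weak} and \eqref{eq:w}, $\nu\leqslant8/K$. So \eqref{eq:radius} gives $\|S^{-1}\Delta\|_*\geqslant c\min\{uK/q,1/(MN)\}$. Apply Proposition~\ref{prop:shift} with $k=100$ and with $\delta$ a small multiple of this minimum. We get $e>\delta$ with probability at least $0.95$.

\emph{Solution error.} Since $\|H\|^2\leqslant2\sigma_1^2$, inequalities \eqref{eq:weak} and \eqref{eq:w} give $\sigma_1\|\Sigma^{-1}S^{-1}\Gamma^{-1/2}\|\geqslant K/2$. Hence some column $z$ of $\Gamma^{-1/2}$ satisfies
\begin{equation}\label{eq:column}
 \sigma_1\|\Sigma^{-1}S^{-1}z\|\geqslant\max\{K/(2\sqrt N),\ \|z\|/2\},
\end{equation}
where the second bound holds for every vector. This column depends on $S$, so we try all of them. For each column $z$ and each $\phi\in\{1,\mathrm i\}$ put
\[
 \Delta_{z,\phi}=h_z(\phi ze_1^H+\bar\phi e_1z^H),\qquad
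 h_z=\frac{c_0}{2}\min\left\{\frac uq,\frac1{MN\|z\|}\right\}.
\]
As $z^H\Gamma z=1$, we have $|g_j^Hz|\leqslant1$, and all these $2N$ matrices satisfy \eqref{eq:invisible}. Also $\Delta_{z,1}-\mathrm i\Delta_{z,\mathrm i}=2h_zze_1^H$. For the column in \eqref{eq:column}, one of its two matrices therefore has
\[
 \|S^{-1}\Delta_{z,\phi}\|_*\geqslant h_z\sigma_1\|\Sigma^{-1}S^{-1}z\|\geqslant c\min\left\{\frac{uK}{q\sqrt N},\frac1{MN}\right\}.
\]
Apply Proposition~\ref{prop:shift} with $k=200N$ to each of the $2N$ matrices. With probability at least $0.95$ we get $e\geqslant c\min\{uK/(qN^{3/2}),1/(MN^2)\}$. In both cases the extra factors are absorbed in $\Lambda$, which proves \eqref{eq:lower}.

\emph{Few scalar products.} Hermitian matrices form a real space of dimension $N^2$. If $2q<N^2$, some nonzero Hermitian $\Delta$ satisfies all $q$ equations $g^H\Delta g'=0$. Scale it to norm $c_0/(MN)\leqslant c_0/q$. Then \eqref{eq:invisible} holds. Inequality \eqref{eq:radius} and Proposition~\ref{prop:shift} with $k=100$ give $e\geqslant c/(MN)$ with probability at least $0.96$.
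\end{proof}

\section{Required bitwidth}\label{sec:bits}

For a target error $\delta<c/(MN^2)$, Theorem~\ref{th:lower} and Remark~\ref{rem:match} show that the scalar products need about $\log_2(\cK_s/\delta)$ bits. For fixed dimensions and fixed $q$, the lower and upper bounds differ by $O(\log\lambda)$ bits. For the solution error, the upper bound needs the extra condition in Remark~\ref{rem:match}. It remains to evaluate $\cK_s$.

Let $s_t$ be the largest cost of a partition into $t$ groups. It is attained by groups of nearly equal size and is the number of edges of the Tur\'an graph. In particular, $s_1=0$, $s_2=\lfloor N^2/4\rfloor$ and $s_N=\binom N2$. Put $\theta_t=2/t$ for the residual error and $\theta_t=2^t/(2^t-1)$ for the solution error.

\begin{proposition}\label{prop:turan}
Let $1\leqslant t<N$ and $s_t\leqslant s<s_{t+1}$. Over all spectra with condition number $\kappa$, the maxima of $\cK_s$ and of $\cK_s^*$ both equal $\kappa^{\theta_t}$.
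\end{proposition}

\begin{proof}
For $p=0,\dots,t$, put $x_p=p/t$ in the residual case and $x_p=\theta_t(1-2^{-p})$ in the solution case. Then $x_0=0$ and $x_t=1$. Also $2(x_p-x_{p-1})=\theta_t$ in the first case, and $2x_p-x_{p-1}=\theta_t$ in the second. Cutting any spectrum at the levels $\sigma_1\kappa^{-x_p}$ gives at most $t$ groups, each with $\rho\leqslant\kappa^{\theta_t}$. The cost is at most $s_t$.

Conversely, place nearly equal numbers of singular values at these $t+1$ levels. A graph with fewer than $s_{t+1}$ missing edges joins two different levels. So one of its sets $\mathcal N_i$ has $\rho\geqslant\kappa^{\theta_t}$.
\end{proof}

\begin{corollary}\label{cor:total}
Let $M\geqslant CN$, $0<u\leqslant1$ and $1\leqslant t<N$. For either error and every $\kappa$, there is a $\Sigma$ with condition number $\kappa$ for which the following holds on the channel \eqref{eq:channel}. Every column algorithm with fewer than $N^2/2+s_{t+1}$ vector operations in total satisfies
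\[
 e\geqslant\min\{u\kappa^{\theta_t}\lambda^{-C_N},\ c/(MN^2)\}
\]
with probability at least $0.8$.
\end{corollary}

\begin{proof}
Each run uses fewer than $N^2/2$ scalar products or fewer than $s_{t+1}$ updates, and always $q\leqslant N^2$. Make two copies of the algorithm, each stopped before it breaks one of these two limits. On every run, one copy agrees with the original. Apply Theorem~\ref{th:lower} to both copies, with the spectrum from Proposition~\ref{prop:turan}.
\end{proof}

For $t=1$, the exponent stays equal to $2$ below $N^2/2+\lfloor N^2/4\rfloor$ operations. Algorithm~\ref{alg} with two groups exceeds this threshold by at most $N/2$ operations. With the single precision $u_0=u$, it gives
\[
 e_{\res}\lesssim MN^5u\kappa
\]
for every $H$ for which the right side is at most $c$. For $t=N-1$, the exponent of the solution error exceeds $1$ below $N^2-N/2$ operations. Algorithm~\ref{alg} with $N$ groups, which is the known full preconditioning, reaches the exponent $1$ with $N^2$ operations.

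Finally, consider the exponential spectrum used in the simulations of \cite{source}.

\begin{proposition}
Let $\sigma_i=\kappa^{-(i-1)/(N-1)}$ with $\kappa>1$, and let $\rho=\rho_{\res}$. For $1\leqslant w\leqslant N$ write $N=aw+r$ with $0\leqslant r<w$. Then $\cK_s=\cK_s^*=\kappa^{2(w-1)/(N-1)}$, where $w$ is the smallest size for which $s\geqslant(N^2-aw^2-r^2)/2$.
\end{proposition}

\begin{proof}
A set has $\rho\leqslant\kappa^{2(w-1)/(N-1)}$ exactly when it lies among $w$ consecutive indices. A partition into $a$ groups of size $w$ and one of size $r$ has the stated cost. Conversely, let every $\mathcal N_i$ lie among $w$ consecutive indices. Then $\mathcal N_i$ meets each residue class modulo $w$ at most once. So there are no edges inside a class, and the edges between two classes form a matching. There are $r$ classes of size $a+1$ and $w-r$ of size $a$. The graph thus has at most $a\binom w2+\binom r2$ edges, which is the number of pairs inside the groups above.
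\end{proof}

For this spectrum and $1\leqslant\theta\leqslant2$, lowering the residual error from $u\kappa^2$ to $u\kappa^\theta$ costs $\theta(2-\theta)N^2/4+O(N)$ updates.

\section{Conclusion}

For column algorithms with Gaussian round-off and small target errors, we found how the required bitwidth depends on the number of updates. In the worst case, the normal equations have the best exponent of $\kappa$ available below $3/2$ of their cost. That cost suffices for a triangular factor with error linear in $\kappa$, while the same for the solution error requires the cost of QR.

The lower bound concerns a stored detector. It does not cover iterative refinement of each received vector, fast matrix multiplication, or splitting of numbers into several words. The dimensional factors are not optimized, and the exponent $C_N$ in choice (i) is not explicit. The results therefore determine exponents and operation counts. They do not give the bitwidth of a small system to within one bit, and we report no simulations.

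\begin{thebibliography}{99}
\bibitem{source} A. Osinsky, R. Bychkov, M. Trefilov, V. Lyashev, and A. Ivanov, ``Probabilistic examination of least squares error in low-bitwidth Cholesky decomposition,'' arXiv:2404.05082, 2024.
\bibitem{shifted} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, ``Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices,'' \emph{SIAM J. Sci. Comput.}, vol. 42, 2020.
\bibitem{balabanov} O. Balabanov, ``Randomized Cholesky QR factorizations,'' arXiv:2210.09953, 2022.
\bibitem{cqrrpt} M. Melnichenko, O. Balabanov, R. Murray, J. Demmel, M. W. Mahoney, and P. Luszczek, ``CholeskyQR with randomization and pivoting for tall matrices (CQRRPT),'' arXiv:2311.08316, 2023.
\bibitem{qless} O. Balabanov, M. Melnichenko, and M. W. Mahoney, ``Stable matrix-free Q-less QR via preconditioning and randomization,'' arXiv:2610.16101, 2026.
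\bibitem{garrison} J. E. Garrison and I. C. F. Ipsen, ``Perturbation analysis for preconditioned normal equations in mixed precision,'' arXiv:2603.16644, 2026.
\bibitem{liu} Y. Liu and M. Fasi, ``Three mixed-precision preconditioners for CholeskyQR,'' arXiv:2611.32915, 2026.
\bibitem{panels} N. Miji\'c, A. Kaushik, and D. Davidovi\'c, ``QR factorization of ill-conditioned tall-and-skinny matrices on distributed-memory systems,'' arXiv:2405.04237, 2024.
\bibitem{klyuev} V. V. Klyuev and N. I. Kokovkin-Shcherbak, ``Minimization of the number of arithmetic operations in the solution of linear algebraic systems of equations,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 5, 1965.
\bibitem{miller} W. Miller, ``Computational complexity and numerical stability,'' \emph{SIAM J. Comput.}, vol. 4, 1975.
\bibitem{higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
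\bibitem{gu} M. Gu and S. C. Eisenstat, ``Efficient algorithms for computing a strong rank-revealing QR factorization,'' \emph{SIAM J. Sci. Comput.}, vol. 17, 1996.
\bibitem{pollack} R. Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{Mathematika}, vol. 40, 1993.
\bibitem{tropp} J. A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol. 3, 2011.
\bibitem{fulton} W. Fulton, \emph{Young Tableaux}. Cambridge University Press, 1997.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{yomdin} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834. Springer, 2004.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

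\end{document}
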